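# A Complexity Dichotomy for E-admissibility in Credal Networks, with and without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A credal network describes a set of Bayesian networks, and a state of a queried variable is E-admissible if some mixture of these networks makes it a most probable one. Testing this is known to be NP-complete for bounded treewidth and $\mathrm{NP^{PP}}$-complete in general. For separately specified, finitely generated credal networks, we determine the complexity of the test for every fixed number $k$ of states and every fixed bound $m$ on the number of mixed networks. If $m\ge k-1$, the known classification is recovered. If $m\le k-2$, the test is complete for the existential theory of the reals, $\exists\mathbb R$, for bounded treewidth, and for its extension with summations, $\exists\mathbb R^\Sigma$, in general. The former result holds already in trees, with one hidden variable of unbounded cardinality. In particular, deciding whether one of three states is optimal in a single Bayesian network of the set is not in NP unless $\mathrm{NP}=\exists\mathbb R$, and rational witnesses may need exponentially many bits. We also give a class of tree classifiers where maximality is polynomial, E-admissibility is NP-complete and, for unbounded $k$, its single-network version is $\exists\mathbb R$-complete.

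*Keywords:* Credal Networks, Decision Making, E-admissibility, Maximality, Computational Complexity, Existential Theory of the Reals

## 1. Introduction

Credal networks (Cozman, 2000) let each conditional mass function of a Bayesian network vary in a polytope. The joint distributions obtained in this way form the *complete extension*, and their convex hull is the *strong extension*. Lower and upper probabilities are the same for both sets, and so are decisions based on maximality (Walley, 1991). E-admissibility (Levi, 1980) is different. It requires one distribution to satisfy several inequalities at once, and is therefore sensitive to convexity (Seidenfeld et al., 2010; Cozman, 2012).

Updating a credal network is NP-complete for bounded treewidth and $\mathrm{NP^{PP}}$-complete in general (de Campos and Cozman, 2005). It remains NP-hard in trees with a single non-binary variable (Mauá et al., 2014); see Mauá and Cozman (2020) for a survey. Antonucci et al. (2015, Ths. 2 and 3) obtained the same two completeness results for maximality and for E-admissibility, whatever the number of states of the queried variable. Their theorem on E-admissibility is stated for the strong extension. However, their membership argument takes a Bayesian network as the certificate, and the optimization problem in their Sect. 5.3 ranges over local models only. That problem is E-admissibility in the complete extension. To our knowledge its complexity has not been determined.

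In this paper we classify both problems, and all those in between. A state is called *$m$-admissible* if it is optimal for a mixture of at most $m$ Bayesian networks of the model. With $k$ states, the test coincides with that of Antonucci et al. (2015) when $m\ge k-1$. With even one network fewer, it becomes $\exists\mathbb R$-complete for bounded treewidth and $\exists\mathbb R^\Sigma$-complete in general. Their theorem is thus one side of a dichotomy, and the complete extension is on the other side as soon as there are three states. We also show that the agreement between maximality and E-admissibility can fail on restricted networks, even in the strong extension, unless $\mathrm P=\mathrm{NP}$.

Hardness for $\exists\mathbb R$ is known for parametric Markov models in which different transitions share parameters (Junges et al., 2021). Here no parameter is shared, so all polynomials are multilinear, and three states provide only two inequalities. The main step is to show that two multilinear inequalities over the unit cube already capture $\exists\mathbb R$, whereas a single one can be decided by guessing a vertex. This step borrows two ideas. Trading squares for mixed products by means of a linear constraint goes back to Motzkin and Straus (1965). Combining repeated squaring with separation bounds is standard in real complexity (Schaefer and Štefankovič, 2017; see Bläser et al., 2025, for an application to biquadratic forms).

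Sects. 2 and 3 give the background on credal networks and on real complexity classes. The dichotomy is presented in Sect. 4, and the comparison with maximality in Sect. 5. Sect. 6 concludes. All proofs are collected in the appendix.

## 2. Credal networks and decision criteria

### 2.1. Credal networks

Let $\mathbf X:=(X_0,\dots,X_n)$ be categorical variables indexed by the nodes of an acyclic directed graph, and let $\Pi_i$ denote the parents of $X_i$. A credal network gives a polytope $K(X_i|\pi_i)$ of mass functions for each $i$ and each value $\pi_i$ of $\Pi_i$. All these polytopes are listed in the input, by rational linear constraints or by rational extreme points. *Bounded treewidth* means that the moral graph has treewidth at most a fixed constant, which is at least two.

A Bayesian network over the same graph is *compatible* if $P(X_i|\pi_i)\in K(X_i|\pi_i)$ for all $i$ and $\pi_i$. It is *extreme* if all these mass functions are extreme points. We identify it with its joint $P(\mathbf x)=\prod_iP(x_i|\pi_i)$.

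Let $K_m(\mathbf X)$ be the set of mixtures of at most $m$ compatible networks. The complete extension is $K_1(\mathbf X)$. The strong extension $K(\mathbf X)$ is the convex hull of the extreme networks. The joint is affine in each local mass function, so every compatible network is a mixture of extreme ones. Hence $K(\mathbf X)=\bigcup_mK_m(\mathbf X)$.

### 2.2. Decision criteria

The queried variable is $X_0$, its states are $0,\dots,k-1$, and the state under test is $0$. Let $\mathbf x_E$ be an observation of some other variables. A joint $P$ is a *witness* if

$$P(\mathbf x_E)>0\quad\text{and}\quad P(0,\mathbf x_E)\ge P(j,\mathbf x_E),\qquad j=1,\dots,k-1. \tag{1}$$

State $0$ is *E-admissible* if $K(\mathbf X)$ contains a witness, and *$m$-admissible* if $K_m(\mathbf X)$ does. It is *strictly* $m$-admissible if some witness in $K_m(\mathbf X)$ satisfies all the inequalities strictly. It is *maximal* if there is no $j$ such that $P(j,\mathbf x_E)>P(0,\mathbf x_E)$ for all $P\in K(\mathbf X)$ with $P(\mathbf x_E)>0$.

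*An example.* Let a ternary $X_0$ have two binary parents with vacuous credal sets. Its mass function is $(.4,.6,0)$ if both parents equal 1, $(.4,0,.6)$ if both equal 0, and $(0,.5,.5)$ otherwise. An even mixture of the first two cases gives $(.4,.3,.3)$, so state $0$ is E-admissible.

In a compatible network, let $\alpha,\beta,\gamma$ be the probabilities of the three cases. If the parents equal 1 with probabilities $a$ and $a'$, then $\alpha=aa'$, $\beta=(1-a)(1-a')$, and

$$\gamma=a(1-a')+a'(1-a)\ge2\sqrt{\alpha\beta}\ge2\min\{\alpha,\beta\}. \tag{2}$$

For $\alpha\ge\beta$ this gives $P(1)-P(0)=.2\alpha-.4\beta+.5\gamma\ge.2\alpha+.3\gamma>0$. For $\beta\ge\alpha$, state 2 beats state 0 in the same way. So state $0$ is not 1-admissible.

## 3. Complexity over the reals

The class $\exists\mathbb R$ consists of the problems that reduce, in polynomial time and many-one, to deciding existential sentences over the reals. The class $\exists\mathbb R^\Sigma$ is defined likewise, with the operator $\sum_{e=0}^1$ also allowed in the sentences (Bläser et al., 2024). Summation variables cannot be used to index real variables. We have $\mathrm{NP}\subseteq\exists\mathbb R$ and $\mathrm{NP^{PP}}\subseteq\exists\mathbb R^\Sigma\subseteq\mathrm{PSPACE}$, and none of these inclusions is known to be an equality.

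A *term* is a formula built from variables, the constants $0,1,-1$, sums, products and the summation operator. Integers given in binary can be written as terms of linear size. A polynomial is *explicit* if it is given as a list of monomials. Its *weight* is the sum of the absolute values of its coefficients. By induction, a term with $\sigma$ symbols has degree at most $\sigma$ and weight at most $2^\sigma$. A polynomial is *multilinear* if it has degree at most one in each variable.

Vector inequalities are meant componentwise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. We use three published results.

**(F1)** It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=1$ has a solution with all variables in $[1/2,2]$ (Abrahamsen et al., 2018).

**(F2)** There is a constant $c$ with the following property. If an integer polynomial in $\nu$ variables, of degree at most $d\ge2$ and with coefficients of at most $h$ bits, has a real zero, then it has one of norm at most $2^{hd^{c\nu}}$ (Grigoriev and Vorobjov, 1988; see Bläser et al., 2024, Th. 7).

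**(F3)** Let $g$ be an integer polynomial in $\nu\ge2$ variables, of degree at most an even $d$ and with coefficients of absolute value at most $H$. If the minimum of $g$ over $[0,1]^\nu$ is positive, it is at least $(16\max\{H,6\nu\}d^\nu)^{-\nu2^\nu d^\nu}$ (a special case of Jeronimo et al., 2013, Th. 1).

## 4. Deciding E-admissibility

### 4.1. The dichotomy

The following lemma bounds the number of networks that a witness needs. It also provides the certificate required by the membership part of Th. 3 of Antonucci et al. (2015) when $k\ge3$.

**Lemma 1.** *An E-admissible state has a witness that is a mixture of at most $k-1$ extreme networks.*

Our main result shows that the complexity changes exactly at this bound.

**Theorem 1.** *Fix $k\ge2$ and $m\ge1$, and consider queried variables with $k$ states.*

*(i) If $m\ge k-1$, then $m$-admissibility coincides with E-admissibility. Deciding it is NP-complete for bounded treewidth and $\mathrm{NP^{PP}}$-complete for general topology.*

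*(ii) If $m\le k-2$, then deciding $m$-admissibility is $\exists\mathbb R$-complete for bounded treewidth and $\exists\mathbb R^\Sigma$-complete for general topology.*

*The hardness results in (ii) hold under the following restrictions.*

- *For $\exists\mathbb R$: the network is a directed tree of depth two with strictly positive probabilities, and only the root and $X_0$ are non-binary. The only imprecise models are intervals on observed leaves, of width at most any fixed $\eta>0$.*
- *For $\exists\mathbb R^\Sigma$: there is no evidence, and only $X_0$ is non-binary.*
- *In both cases: state $0$ is strictly $(m+1)$-admissible, and it is either strictly $m$-admissible or not $m$-admissible.*

By the last restriction, the hardness is not caused by ties, and it persists when the state is known to be E-admissible. The hardness in part (i) is due to Antonucci et al. (2015). The rest of this section gives the reductions for part (ii).

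### 4.2. Reduction to two inequalities

We start from systems of multilinear equations.

**Lemma 2.** *Deciding whether multilinear integer polynomials $r=(r_1,r_2,\dots)$ have a common zero in the unit cube is $\exists\mathbb R$-hard if they are explicit and of degree at most two. It is $\exists\mathbb R^\Sigma$-hard if they are given by terms.*

Call a map $f:[0,1]^\nu\to\mathbb R^q$ *$m$-feasible* if $\sum_{l=1}^m\lambda_lf(\theta^l)\ge0$ for some points $\theta^l$ of the cube and some $\lambda_l\ge0$, not all zero. Call it *strictly* $m$-feasible if the inequality can be made strict in every component.

*The idea.* The polynomial $\|r\|^2$ is not multilinear, but $\langle r(y),r(z)\rangle$ is. A large multiple of $\|y-z\|^2$ pays for the difference between the two. This penalty is not multilinear either, but it has a multilinear upper bound on a half-space, and the bound is exact on the boundary. One inequality describes the half-space and the other does the remaining work.

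*Creating a gap.* Let $r$ have variables $\xi$; we may assume there are at least two. Applying (F3) to $\|r\|^2$, we compute in polynomial time a polynomially bounded integer $L\ge1$ such that

$$r\text{ has no zero in the cube}\ \Longrightarrow\ \|r(\xi)\|\ge2^{-2^L}\text{ throughout the cube}. \tag{3}$$

Add variables $s_0,s_0',\dots,s_L,s_L'$, and write $w:=(\xi,s,s')\in[0,1]^N$. Let $R=(R_1,\dots,R_p)$ consist of the components of $r$ together with

$$8s_0-1,\qquad 8s_0'-1,\qquad s_{i+1}-s_is_i',\qquad s_{i+1}'-s_is_i'\qquad(0\le i<L). \tag{4}$$

The polynomials in Eq. (4) vanish exactly when $s_i=s_i'=\varepsilon_i:=8^{-2^i}$ for all $i$. Put $b(w):=s_Ls_L'$. Let the integer $A\ge1$ bound the weight of every $R_j$, and put $M:=64pNA^2$.

*The two polynomials.* Take variables $y,z\in[0,1]^N$ and $\tau\in[0,1]$. Put $t:=(2N+1)\tau$ and $T:=\sum_i(y_i+z_i)$. Let $e_2$ be the sum of the products of all unordered pairs of distinct variables among $y_1,\dots,y_N,z_1,\dots,z_N$. Define

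$$\begin{aligned}D&:=tT-2e_2-2\langle y,z\rangle,\\ f_1&:=t-T,\\ f_2&:=b(y)-128\langle R(y),R(z)\rangle-MD.\end{aligned} \tag{5}$$

Both $f_1$ and $f_2$ are multilinear and can be computed in polynomial time. They are terms if $r$ is given by terms. They are explicit and of degree at most four if $r$ is explicit and of degree at most two.

**Lemma 3.** *The map $f=(f_1,f_2)$ has the following properties.*

*(a) If $r$ has a zero in the cube, then $f$ is strictly 1-feasible.*

*(b) If $f(y,z,\tau)\ge0$, then $r$ has a zero in the cube, and the coordinate $s_L$ of $y$ satisfies $0<s_L\le\frac43\varepsilon_L$.*

*(c) In all cases, $f$ is strictly 2-feasible.*

### 4.3. Extension to mixtures

One more inequality can use up one more component of the mixture. Let $f$ be a multilinear integer map with $q\ge1$ components, each of weight at most $B-1$, where $B$ is an integer. Define the following vectors in $\mathbb R^{q+1}$:

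$$V(\theta):=(f(\theta)+\mathbf 1,\,-1),\qquad V':=(-\mathbf 1,\,1).$$

Take new variables $a,a'\in[0,1]$, let $\alpha,\beta,\gamma$ be as in Eq. (2), and put

$$F(\theta,a,a'):=\alpha V(\theta)+\beta V'-2B\gamma\mathbf 1. \tag{6}$$

This map is multilinear, and its degree is at most two more than that of $f$.

**Lemma 4.** *Let $m\ge1$. If $F$ is $(m+1)$-feasible, then $f$ is $m$-feasible. If $f$ is strictly $m$-feasible, then $F$ is strictly $(m+1)$-feasible.*

### 4.4. From polynomials to networks

A credal network *represents* $f=(f_1,\dots,f_{k-1})$ if its compatible networks $P_\theta$ are indexed by $\theta\in[0,1]^\nu$, satisfy $P_\theta(\mathbf x_E)>0$, and

$$P_\theta(0,\mathbf x_E)-P_\theta(j,\mathbf x_E)=\kappa(\theta)f_j(\theta),\qquad j=1,\dots,k-1, \tag{7}$$

for some function $\kappa>0$. The factor $\kappa$ can be absorbed in the mixture weights. Thus state $0$ is (strictly) $m$-admissible if and only if $f$ is (strictly) $m$-feasible.

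*A gadget for monomials.* Like Mauá et al. (2014), we place the imprecision on observed leaves. Let the states of a variable $W$ be some subsets $S$ of an index set $I$, and fix a rational interval $[u^-,u^+]\subseteq[1/2,2]$. For each $i\in I$, attach a chain $W\to Y_i\to Z_i$ of binary variables, observe $Z_i=1$, and set

$$P(Y_i=1|S)=\begin{cases}3/4& i\in S,\\1/4& i\notin S,\end{cases}\qquad P(Z_i=1|Y_i=0)=\frac16,\qquad P(Z_i=1|Y_i=1)=\varphi(u_i).$$

Here $u_i$ ranges over $[u^-,u^+]$ and $\varphi(u):=(3u-1)/(18-6u)$. The function $\varphi$ increases from $1/30$ to $5/6$ on $[1/2,2]$, so the last specification is a probability interval.

Direct computation shows that $P(Z_i=1|S)$ is $1/(9-3u_i)$ for $i\notin S$, and $u_i$ times this number for $i\in S$. Hence

$$P(Z_i=1\text{ for all }i\in I\mid S)=C(u)\,u^S,\qquad u^S:=\prod_{i\in S}u_i,\qquad C(u):=\prod_{i\in I}\frac1{9-3u_i}. \tag{8}$$

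**Lemma 5.** *Fix $k$, and let $f=(f_1,\dots,f_{k-1})$ be a multilinear integer map.*

*(a) If $f$ is explicit and its degree is bounded by a constant, a tree that represents $f$ and obeys the first restriction in Th. 1 can be built in polynomial time.*

*(b) If $f$ is given by terms, a network that represents $f$ and obeys the second restriction in Th. 1 can be built in polynomial time.*

Lemmas 2–5 give the hardness in Th. 1(ii). They also show, with no complexity assumption, that a Bayesian network with parameters written in binary cannot in general serve as a short certificate.

**Corollary 1.** *For every $L\ge1$ there is a credal tree of size polynomial in $L$, with a ternary queried variable, such that some compatible network with rational parameters is a witness, and every such witness has a parameter whose denominator exceeds $2^{2^L}$.*

## 5. Maximality versus E-admissibility in classifiers

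A *classifier with small branches* is a directed credal tree rooted at $X_0$, together with an observation, satisfying two conditions:

- The subtree rooted at each child of $X_0$, called a *branch*, has at most nine nodes, each with at most nine states.
- $P(j,\mathbf x_E)>0$ for every state $j$ and every compatible network.

The number $k$ of states is now part of the input. On this class the three decision problems have different complexities, provided that $\mathrm P\ne\mathrm{NP}\ne\exists\mathbb R$.

**Theorem 2.** *For classifiers with small branches:*

*(i) maximality can be decided in polynomial time;*

*(ii) deciding E-admissibility is NP-complete, even if $k=3$ and all other variables are binary;*

*(iii) deciding 1-admissibility is $\exists\mathbb R$-complete.*

Part (i) uses the factorization behind the naive credal classifier (Zaffalon, 2002). Part (ii) adapts the tree used by Mauá et al. (2014) for the hardness of updating. Together they show that E-admissibility can be intractable where maximality is easy, even in the strong extension.

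## 6. Conclusions and outlooks

For fixed $k$ and $m$, the complexity of $m$-admissibility depends only on whether $m\ge k-1$. Below this threshold, NP and $\mathrm{NP^{PP}}$ are replaced by $\exists\mathbb R$ and $\exists\mathbb R^\Sigma$. In practical terms, a search over single Bayesian networks can miss E-admissible states even when it is carried out exactly. Keeping $k-1$ networks removes this defect and restores short certificates.

The reductions in Sect. 4 use doubly exponentially small margins, so they concern exact decisions and not decisions up to a tolerance. Two cases are left open: Th. 1(ii) when the treewidth and the cardinalities of all variables are bounded together, and Th. 2(iii) when $k$ is fixed.

## Appendix A. Proofs

**Proof of Lemma 1.** Write a witness as a mixture of extreme networks $P_l$. Those with $P_l(\mathbf x_E)=0$ contribute nothing to Eq. (1) and can be dropped. For the others, let

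$$v_l:=\big(P_l(0|\mathbf x_E)-P_l(j|\mathbf x_E)\big)_{j=1}^{k-1}\in\mathbb R^{k-1}.$$

By Eq. (1), the convex hull $Q$ of the $v_l$ contains a point $v\ge0$. Let $v^*\ge0$ be the last point of $Q$ on the ray from $v$ in direction $\mathbf 1$. It is not interior to $Q$ in $\mathbb R^{k-1}$. So it lies in a face of dimension at most $k-2$, which may be $Q$ itself.

By Carathéodory's theorem, $v^*=\sum_l\mu_lv_l$ is a convex combination with at most $k-1$ nonzero coefficients. The mixture of the $P_l$ with weights proportional to $\mu_l/P_l(\mathbf x_E)$ is a witness. $\square$

**Proof of Lemma 2.** In the explicit case, take a system as in (F1). Replace any equation $\xi\xi=1$ by $\xi=1$, substitute $(1+3\xi)/2$ for each variable $\xi$, and clear denominators. The result is multilinear, has degree at most two, and has its variables in $[0,1]$.

For terms, take an existential sentence with summations and proceed in three steps.

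*A single equation.* Remove negations, so that the sentence is built with $\wedge$ and $\vee$ from atoms $g=0$, $g\ge0$ and $g>0$. Introduce a variable $v_\psi$ for each subformula $\psi$, with the following defining equations.

- For the three kinds of atom, $v_\psi$ equals $g$, $g-\omega^2$ and $g\omega^2-1$ respectively, with a fresh variable $\omega$ for each atom.
- For the connectives, $v_{\psi\wedge\chi}=v_\psi^2+v_\chi^2$ and $v_{\psi\vee\chi}=v_\psi v_\chi$.

By induction, $v_\psi=0$ implies $\psi$, and the variables $\omega$ can be chosen so that $v_\psi=0$ for all true $\psi$. Add the equation $v_\psi=0$ for the whole formula. Let $G$ be the sum of the squared residuals of all these equations. It is a term of polynomial size, and it has a real zero if and only if the sentence is true.

*Scaling.* By (F2), we can compute a polynomially bounded $L_0$ such that, if $G$ has a zero, it has one of norm at most $2^{2^{L_0}}$. Add the equations $2\zeta_0=1$ and $\zeta_{i+1}=\zeta_i^2$ for $i<L_0$. They force $\zeta:=\zeta_{L_0}=2^{-2^{L_0}}$.

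Replace $G=0$ by $\zeta^dG((\xi^+-\xi^-)/\zeta)=0$. Here $\xi^+$ and $\xi^-$ range over unit cubes, and $d$ is the formal degree of $G$, with summation variables counted as constants. The left-hand side has a division-free term of polynomial size. To obtain it, replace each free variable $\xi_i$ by $\xi_i^+-\xi_i^-$, and at each binary sum multiply the summand of lower formal degree by the missing power of $\zeta$. The new system has a solution in the unit cube if and only if $G$ has a real zero.

*Multilinearity.* Replace each occurrence of a free variable by a fresh copy, and add a linear equation between the copy and the original. Each free variable now occurs at most once in each term, so all terms are multilinear. $\square$

**Proof of Lemma 3.** Since $T^2=\|y\|^2+\|z\|^2+2e_2$, we have

$$D=\|y-z\|^2+f_1T. \tag{A.1}$$

(a) Extend a zero of $r$ to a zero $w$ of $R$, so that $b(w)=\varepsilon_L^2$. Set $y=z=w$ and $t=T+\epsilon$, where $0<\epsilon\le1$ and $M\epsilon T<\varepsilon_L^2$. This is allowed because $T\le2N$. Then $f_1=\epsilon>0$ and, by Eq. (A.1), $f_2=\varepsilon_L^2-M\epsilon T>0$.

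(b) On the cube, each $R_j$ and each of its first partial derivatives is at most $A$ in absolute value. Therefore $\|R(y)-R(z)\|^2\le pNA^2\|y-z\|^2$, and

$$2\langle R(y),R(z)\rangle\ \ge\ \|R(y)\|^2-\|R(y)-R(z)\|^2\ \ge\ \|R(y)\|^2-\tfrac M{64}\|y-z\|^2.$$

As $f_1\ge0$ and $T\ge0$, Eq. (A.1) gives $D\ge\|y-z\|^2$. Substituting both bounds in Eq. (5) yields

$$0\le f_2\le b(y)-64\|R(y)\|^2. \tag{A.2}$$

Write $y=(\xi,s,s')$, $\delta:=\|R(y)\|$ and $\bar s_i:=\max\{s_i,s_i'\}$. Eq. (A.2) gives $\delta\le\bar s_L/8\le1/8$.

We claim that $\bar s_i\le\varepsilon_i+2\delta$ for all $i$. Every polynomial in Eq. (4) is at most $\delta$ in absolute value, so $\bar s_0\le(1+\delta)/8$ and the claim holds for $i=0$. Inductively,

$$\bar s_{i+1}\le\bar s_i^{\,2}+\delta\le\varepsilon_{i+1}+(4\varepsilon_i+4\delta)\delta+\delta\le\varepsilon_{i+1}+2\delta,$$

because $\varepsilon_i$ and $\delta$ are at most $1/8$.

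It follows that $\bar s_L\le\varepsilon_L+\bar s_L/4$, that is, $\bar s_L\le\frac43\varepsilon_L$. Hence $\|r(\xi)\|\le\delta\le\varepsilon_L/6<2^{-2^L}$, and $r$ has a zero by Eq. (3). Finally, if $s_L=0$, then Eq. (A.2) gives $R(y)=0$, which forces $s_L=\varepsilon_L$, a contradiction.

(c) At $y=z=0$, $\tau=1$, we have $f_1=2N+1$, $D=0$ and $f_2\ge-128pA^2$. At $y=z=\mathbf 1$, $\tau=0$, we have $f_1=-2N$, $D=-4N^2$ and $f_2\ge-128pA^2+4N^2M$. The sum of the two values of $f$ has first component 1. Its second component is at least $256pA^2(N^3-1)>0$. $\square$

**Proof of Lemma 4.** All entries of $V(\theta)$ and $V'$ lie in $[-B,B]$, and $\alpha+\beta+\gamma=1$. If $\alpha\ge\beta$, then Eq. (2) gives

$$F-V=\beta(V'-V)-\gamma(2B\mathbf 1+V)\le(2B\beta-B\gamma)\mathbf 1\le0.$$

If $\beta\ge\alpha$, the same computation gives $F\le V'$.

Take a nonnegative combination of $m+1$ values of $F$ that shows feasibility, and replace each value by its upper bound. We obtain $\mu V'+\sum_{l\in J}\lambda_lV(\theta^l)\ge0$. Here $J$ indexes the values replaced by $V$, and $\mu$ is the total weight of the others. With $\Lambda:=\sum_{l\in J}\lambda_l$, this reads

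$$\sum_{l\in J}\lambda_lf(\theta^l)\ge(\mu-\Lambda)\mathbf 1,\qquad\mu-\Lambda\ge0.$$

Since $\mu+\Lambda>0$, we have $\mu>0$, and so $|J|\le m$. Also $\Lambda>0$, since otherwise the first inequality would give $0\ge\mu$. Thus $f$ is $m$-feasible.

Conversely, suppose that $\sum_{l=1}^m\lambda_lf(\theta^l)>0$, and let $\Lambda:=\sum_l\lambda_l$. Give weight $\lambda_l$ to $F(\theta^l,1,1)=V(\theta^l)$, and weight $\Lambda+\epsilon$ to $F(\theta^1,0,0)=V'$. The combination equals $(\sum_l\lambda_lf(\theta^l)-\epsilon\mathbf 1,\ \epsilon)$, which is strictly positive for small $\epsilon>0$. $\square$

**Proof of Lemma 5.** (a) We may assume that $\eta\le1$ is rational. Use the gadget of Sect. 4.4 with $I=\{1,\dots,\nu\}$ and $u_i=1+\eta\theta_i\in[1,1+\eta]$. Since

$$\varphi(u_i)-\frac16=\frac{2\eta\theta_i}{3(2-\eta\theta_i)}, \tag{A.3}$$

the intervals have width at most $\eta$.

The degree of $f$ is bounded, so we can expand $f_j(\theta)=\sum_Sf_{j,S}u^S$ in polynomial time. Let the states of the root $W$ be the empty set and the sets $S$ occurring in these expansions. Put $f_{0,S}:=0$ and $\Gamma:=1+\max_{j,S}|f_{j,S}|$. Make $X_0$ a child of $W$, with precise and strictly positive local models determined by

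$$P(W=S,X_0=j)=(\Gamma-f_{j,S})/\Gamma',$$

where $\Gamma'$ is the normalizing constant. By Eq. (8),

$$P_\theta(j,\mathbf x_E)=\frac{C(u)}{\Gamma'}\sum_S(\Gamma-f_{j,S})u^S.$$

This gives Eq. (7) with $\kappa=C(u)/\Gamma'$.

(b) Rename the summation variables so that they are all distinct, and collect them in a vector $e$. Replace every subterm $\sum_{e_i=0}^1g$ by $2g$. This gives summation-free terms $\hat f_j(\theta,e)$.

If the entries of $e$ are independent fair bits, then $f_j(\theta)=\mathbb E[\hat f_j(\theta,e)]$. This follows by induction on subterms, since the two factors of a product bind disjoint sets of bits. Let $Y_1,\dots,Y_\nu$ be further independent bits with $P(Y_i=1)=\theta_i$. By multilinearity,

$$f_j(\theta)=\mathbb E[f_j(Y)]=\mathbb E[\hat f_j(Y,e)].$$

On Boolean inputs, $\hat f_j$ is an integer computable in polynomial time, and $|\hat f_j|\le2^\sigma$ for a polynomially bounded $\sigma$. Put $h_0:=2^\sigma$ and $h_j:=2^\sigma-\hat f_j(Y,e)$ for $j\ge1$. These integers are nonnegative, and their sum is at most $2^{\sigma'}$, where $\sigma':=\sigma+1+\lceil\log_2k\rceil$.

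Let $U$ be a uniform integer in $[0,2^{\sigma'})$, given by $\sigma'$ fair bits. Let $J$ be the index $j$ with $\sum_{i<j}h_i\le U<\sum_{i\le j}h_i$, or $J:=k$ if there is none. A Boolean circuit of fan-in two that computes $J$ from $(Y,e,U)$ can be built in polynomial time.

Turn this circuit into a network in the usual way. The $Y_i$ are vacuous binary roots, the fair bits are precise roots, and the gates are deterministic binary nodes. Let $X_0$ be a child of the $\lceil\log_2(k+1)\rceil$ output gates. It equals the encoded number if that is less than $k$, and is uniform otherwise. Then

$$P_\theta(0)-P_\theta(j)=2^{-\sigma'}\mathbb E[h_0-h_j]=2^{-\sigma'}f_j(\theta).\qquad\square$$

**Proof of Th. 1.** *Part (i).* The two notions coincide by Lemma 1. For membership, guess $k-1$ compatible networks $P_l$ with rational parameters of polynomial size. This suffices because the extreme points of the local polytopes have polynomial size. Compute all the numbers $P_l(j,\mathbf x_E)$ exactly, in polynomial time for bounded treewidth and with a PP oracle in general. Then decide by linear programming whether some $\lambda\ge0$ satisfies

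$$\sum_l\lambda_lP_l(\mathbf x_E)=1,\qquad\sum_l\lambda_l\big[P_l(0,\mathbf x_E)-P_l(j,\mathbf x_E)\big]\ge0\quad\text{for all }j. \tag{A.4}$$

After normalization, such a $\lambda$ defines a witness, and every witness that mixes the $P_l$ arises in this way.

Antonucci et al. (2015, proofs of Ths. 1–3) prove both hardness results with a binary queried variable that is a leaf. Adding $k-2$ states of probability zero extends them to every $k$.

*Part (ii), membership.* Quantify existentially over the local probabilities of $m$ networks and over $\lambda\ge0$. Impose Eq. (A.4) and the linear constraints expressing compatibility, with auxiliary convex weights for polytopes given by extreme points. It remains to express $P_l(j,\mathbf x_E)$.

For bounded treewidth, variable elimination gives an arithmetic circuit of polynomial size for this quantity. One further variable and equation per gate yield an existential sentence.

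For general topology, encode the state of each $X_i$ by summation bits. For each table entry of $X_i$ consistent with $X_0=j$ and with $\mathbf x_E$, multiply its parameter by the product of literals $e$ or $1-e$ stating that the bits of $X_i$ and $\Pi_i$ encode that entry. Add these expressions over the entries, multiply over $i$, and sum over all bits. The result is a term of polynomial size equal to $P_l(j,\mathbf x_E)$.

The membership arguments for both parts remain polynomial when $k$ is part of the input.

*Part (ii), hardness.* Let $r$ be an instance from Lemma 2. Build the two polynomials in Eq. (5), and apply the transformation in Eq. (6) $m-1$ times. This gives $m+1\le k-1$ polynomials. Append copies of the constant 1 to obtain a map $f$ with $k-1$ components. By Lemmas 3 and 4:

- if $r$ has a zero in the cube, then $f$ is strictly $m$-feasible;
- otherwise, $f$ is not $m$-feasible;
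- in both cases, $f$ is strictly $(m+1)$-feasible.

Since $m$ is fixed, the construction takes polynomial time. If $r$ is explicit and of degree at most two, then $f$ is explicit and of degree at most $2m+2$, and Lemma 5(a) gives $\exists\mathbb R$-hardness. If $r$ is given by terms, so is $f$, and Lemma 5(b) gives $\exists\mathbb R^\Sigma$-hardness. The three restrictions follow from Lemma 5 and the list above. $\square$

**Proof of Corollary 1.** Take $r(\xi_1,\xi_2)=\xi_1$, for which Eq. (3) holds with any $L$. Apply Lemma 5(a), with $\eta=1$, to the map in Eq. (5). By Lemma 3(a), $f>0$ on a nonempty relatively open subset of the cube. This set contains a rational point, which gives a witness with rational parameters.

Conversely, consider any compatible network that is a witness. By Lemma 3(b) and Eq. (A.3), the probability $\varphi$ associated with the coordinate $s_L$ of $y$ satisfies $0<\varphi-1/6<8^{-2^L}$. If $\varphi$ is rational with denominator $q$, then $\varphi-1/6\ge1/(6q)$. Hence $q>8^{2^L}/6>2^{2^L}$. $\square$

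**Proof of Th. 2.** Let $\ell_b(j)$ be the probability of the observations in branch $b$ given $X_0=j$, so that $P(j,\mathbf x_E)=P(j)\prod_b\ell_b(j)$. Membership in (ii) and (iii) was shown in the proof of Th. 1.

*Part (i).* The difference $P(0,\mathbf x_E)-P(j,\mathbf x_E)$ is linear in $P$. Thus state $0$ is maximal if and only if, for every $j\ne0$, the maximum over the compatible networks of

$$\frac{P(0)}{P(j)}\prod_b\frac{\ell_b(0)}{\ell_b(j)}$$

is at least one. The factors are positive and depend on disjoint sets of local models, so they can be maximized separately. The first factor gives a linear-fractional program.

Each other factor depends on a bounded number of local mass functions and is linear-fractional in each of them. Its maximum is therefore attained at extreme points. The corresponding polytopes have bounded dimension, so all combinations of their extreme points can be enumerated in polynomial time.

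*Part (ii).* Given positive integers $a_1,\dots,a_\nu$, it is NP-complete to decide whether they can be split into two sets with equal products (Ng et al., 2010). We may assume that $\prod_ia_i=A^2$ for an integer $A$, as otherwise the answer is negative.

For each $i$, create a branch $X_0\to Y_i\to Z_i$ with $Y_i$ and $Z_i$ binary, and observe $Z_i=1$. Let $P(Y_i=1|j)$ be $1/2$, $1$ and $0$ for $j=0,1,2$ respectively, and set

$$P(Z_i=1|Y_i=0)=\frac1{2a_i},\qquad P(Z_i=1|Y_i=1)\in\Big[\frac1{2a_i^2},\frac12\Big].$$

The pair $(\ell_i(1),\ell_i(2))/\ell_i(0)$ equals $\frac2{1+a_i}(a_i,1)$ at the upper endpoint and $\frac2{1+a_i}(1,a_i)$ at the lower one. Take the prior of $X_0$ proportional to $\big(A\prod_i\frac2{1+a_i},\,1,\,1\big)$.

Let $P_S$ be the extreme network that uses the upper endpoint for $i\in S$ and the lower one otherwise, and put $\rho_S:=\prod_{i\in S}a_i/A$. Then

$$P_S(1,\mathbf x_E)=\rho_SP_S(0,\mathbf x_E),\qquad P_S(2,\mathbf x_E)=\rho_S^{-1}P_S(0,\mathbf x_E).$$

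If some $\rho_S$ equals 1, then $P_S$ is a witness. Otherwise $\rho_S+\rho_S^{-1}>2$ for all $S$. In that case $P(1,\mathbf x_E)+P(2,\mathbf x_E)>2P(0,\mathbf x_E)$ holds for all extreme networks, hence throughout $K(\mathbf X)$, and there is no witness.

*Part (iii).* Take a system as in (F1), and replace each equation $\xi\xi=1$ by $\xi=1$. We may assume that in every equation $\xi+\xi'=\xi''$ the variable $\xi''$ differs from $\xi$ and $\xi'$, as otherwise there is no solution.

Each branch is a copy of the gadget of Sect. 4.4, with $W$ a child of $X_0$ and all parameters in $[1/2,2]$. We name the states of $W$ by their monomials. Each branch also has a list of polynomials, called its *units*.

| One branch for each | Parameters | States of $W$ | Units |
|---|---|---|---|
| variable $\xi$ | $\xi,\bar\xi$ | $1,\xi,\bar\xi,\xi\bar\xi$ | $1,\ \xi\bar\xi$ |
| addition equation | $p,q,\bar p,\bar q$ | $1,p,q,\bar p,\bar q,p\bar p,q\bar q$ | $1,\ p\bar p,\ q\bar q,\ (p+q)/2$ |

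Every branch has at most nine nodes, each with at most seven states. By Eq. (8), choosing $P(W|j)$ in branch $b$ amounts to choosing a convex combination $g_{b,j}$ of its monomials. Then $\ell_b(j)=C_bg_{b,j}>0$, with $C_b$ independent of $j$. Let $g_{b,0}$ be the mean of the units of $b$.

Every other state $j$ is specified by a rational $\kappa_j>0$ and by $g_{b,j}$ for some branches. In the remaining branches we take $g_{b,j}=g_{b,0}$. With $\kappa_0:=1$ and a prior proportional to $1/\kappa_j$, the inequality $P(0,\mathbf x_E)\ge P(j,\mathbf x_E)$ becomes

$$\prod_b\frac{g_{b,j}}{g_{b,0}}\le\kappa_j.$$

First, for every branch $b$ and every unit $g$ of $b$, add a state expressing $g/g_{b,0}\le1$. No unit exceeds the mean if and only if all the units are equal, and hence equal to 1. So these states enforce exactly

$$\bar\xi=1/\xi,\qquad\bar p=1/p,\qquad\bar q=1/q,\qquad p+q=2,$$

and then every $g_{b,0}$ equals 1.

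Next, add a state for each of the following inequalities. Each left-hand side is a product of monomials from distinct branches.

- For $\xi=1$: $\ \xi\le1$ and $\bar\xi\le1$.
- For $\xi\xi'=1$: $\ \xi\xi'\le1$ and $\bar\xi\bar\xi'\le1$.
- For $\xi+\xi'=\xi''$: $\ p\,\xi''\bar\xi\le2$, $\ \bar p\,\bar\xi''\xi\le\frac12$, $\ q\,\xi''\bar\xi'\le2$ and $\bar q\,\bar\xi''\xi'\le\frac12$.

The first two groups enforce their equations. The last one says that $p=2\xi/\xi''$ and $q=2\xi'/\xi''$, which together with $p+q=2$ gives $\xi+\xi'=\xi''$. Hence every compatible network that is a witness yields a solution of the system.

Conversely, take a solution, and define the remaining parameters by these formulas. Then $p,q\ge1/2$ and $p+q=2$, so all the parameters and their reciprocals lie in $[1/2,2]$. The resulting compatible network is a witness. $\square$
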